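# From Centerpoints to Local Centerpoints: Sharp Bounds Across Locality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local halfspace depth of Paindaveine and Van Bever gives each point one centrality value per locality level $\beta$. We ask how central some point must be, at one level and at several levels simultaneously, and we answer completely for absolutely continuous distributions on $\mathbb R^d$. Every level admits a point of local depth at least $1/(d+1)$, and every distribution-free guarantee across levels follows from this bound at a single level. In particular, the sharp constant is $\beta_0/(\beta_0+d\beta_1)$ for a range of levels $[\beta_0,\beta_1]$, and $d^d/(d+1)^{d+1}$ for the average over all levels. The same characterization holds for local regression depth. Log-concavity raises the single-level bound to $1/e$, but does little across levels: a mean can have global depth close to $1/2$ and local depth close to $0$ at level $1/2$. The depth that log-concavity guarantees at all levels at once is $(3-\sqrt5)/2$ on the line, and it decays exponentially with $d$.

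Keywords and phrases: Centerpoint theorem, Grünbaum's inequality, halfspace depth, local depth, log-concavity, regression depth.

## 1 INTRODUCTION

Halfspace depth (Tukey, 1975) provides a center even when a distribution has no symmetry. Every distribution on $\mathbb R^d$ has a *centerpoint*, that is, a point of depth at least $1/(d+1)$ (Rado, 1946). The mean of a log-concave distribution has depth at least $1/e$ in any dimension (Grünbaum, 1960; Lovász and Vempala, 2007). In regression with $p$ parameters, some fit has regression depth at least $1/(p+1)$, as conjectured by Rousseeuw and Hubert (1999) and proved by Amenta et al. (2000) and Mizera (2002).

Paindaveine and Van Bever (2013), hereafter PVB, localized depth by conditioning on a depth-based neighborhood of probability $\beta$. A point $x$ then has a *profile* $\beta\mapsto LD^\beta(x,P)$. For absolutely continuous $P$, their Theorem 6.1 states that this profile is identically $1/2$ exactly when $P$ is centrally symmetric about $x$. Averages of the profile have since been used to rank observations and to locate cluster centers (Wang et al., 2025, 2026).

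This leaves open what happens without symmetry. *Which profiles can always be reached by some point?* The question does not seem to have been raised. Rado's theorem does not answer it even at one level, because the conditional distribution moves with the point. The closest results we know are the Grünbaum inequalities for sections of Meyer et al. (2018) and Myroshnychenko et al. (2018). These condition on a flat through the mean and require a concavity assumption.

We determine all such profiles for absolutely continuous distributions, in both location and regression. The lower bound comes from a fixed-point argument, a tool already used for regression depth by Amenta et al. (2000). The matching upper bound comes from identifying the depth-based neighborhoods of a thickened version of the stretched point set of Bukh et al. (2010). We also show that the conflict between levels persists for a simple log-concave family in high dimension. Finally, we show that the "artificial" centers observed by PVB must appear at small levels whenever the support consists of several disjoint compact convex clusters.

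Section 2 gives two univariate examples. Section 3 recalls local depth and states the main results. Section 4 treats log-concave distributions, Section 5 artificial centers, and Section 6 regression. Section 7 lists what remains open. The proofs are in the Appendix.

## 2 MOTIVATING EXAMPLES

On the line, the neighborhoods of $x$ are intervals centered at $x$. The local depth is the smaller of the two shares of the interval's probability on either side of $x$.

### 2.1 A mixture

PVB consider $\frac12\mathrm{Unif}(-5,-1)+\frac12\mathrm{Unif}(1,3)$. The interval $[-1-4\beta,1+2\beta]$ is centered at $-\beta$ and has probability $\beta/2$ on each side. Hence $LD^\beta(-\beta,P)=1/2$ for every $\beta$. Each level has a perfectly central point, which moves with $\beta$ and lies outside the support when $\beta<1$.

### 2.2 A skewed distribution

Let $P$ have distribution function $x^\varepsilon$ on $[0,1]$, with $\varepsilon$ small. A point $x\in(0,1/2]$ has local depth $1-2^{-\varepsilon}$ in the neighborhood $[0,2x]$. Every other point has global depth at most $1-2^{-\varepsilon}$. So every point is shallow at some level, although $P$ is unimodal and has convex support.

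## 3 FROM GLOBAL TO LOCAL CENTERPOINTS

### 3.1 Local halfspace depth

Let $\mathcal P_d$ be the class of absolutely continuous distributions on $\mathbb R^d$. The halfspace depth $D(x,P)$ is the infimum of $P[H]$ over closed halfspaces $H\ni x$. For $X\sim P$, let $P_x$ be the equal mixture of the distributions of $X$ and $2x-X$.

**Definition 3.1 (PVB)** *For $\beta\in(0,1]$, let $R_x^\beta$ be the smallest of the regions $\{y:D(y,P_x)\ge\alpha\}$, $\alpha\ge0$, whose $P$-probability is at least $\beta$. The local depth of $x$ at level $\beta$ is $LD^\beta(x,P)=D(x,P_x^\beta)$, where $P_x^\beta=P[\,\cdot\,|R_x^\beta]$.*

We need the following facts. Continuity statements close to (ii) and (iii) appear in PVB and in Wang et al. (2025).

**Lemma 3.1** *Let $X\sim P\in\mathcal P_d$.*

*(i) The regions in Definition 3.1 are closed, convex and symmetric about $x$, and*
$$D(y,P_x)=\tfrac12\inf_{u\ne0}P\big[\,|u'(X-x)|\ge|u'(y-x)|\,\big]\tag{3.1}$$
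*is continuous in $(x,y)$.*

*(ii) $D(X,P_x)$ has no atom, so that $P[R_x^\beta]=\beta$.*

*(iii) The map $(x,P)\mapsto P_x^\beta$ is continuous when $\mathcal P_d$ carries the total variation distance. Hence so is $(x,P)\mapsto LD^\beta(x,P)$.*

*(iv) The map $\beta\mapsto\beta LD^\beta(x,P)$ is nondecreasing and 1-Lipschitz. In particular, it is at most $D(x,P)$.*

### 3.2 One locality level

For $q\in[0,1]$, define
$$\psi_q(\beta)=\frac1\beta\min\Big\{(\beta-q)_+,\ \frac qd\Big\},\qquad \beta\in(0,1].$$
When $0<q\le d/(d+1)$, this function vanishes up to $\beta=q$, rises to $1/(d+1)$ at $\beta=(d+1)q/d$, and then decays like $1/\beta$.

**Theorem 3.1 (Local centerpoints)** *For any $P\in\mathcal P_d$ and $b\in(0,1]$, there is a point $x$ with $LD^b(x,P)\ge1/(d+1)$. Any such point satisfies $LD^\beta(x,P)\ge\psi_q(\beta)$ for all $\beta\in(0,1]$, with $q=db/(d+1)$.*

We call such a point a *local centerpoint at level $b$*. The case $b=1$ is Rado's theorem for $\mathcal P_d$.

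### 3.3 Several locality levels

Say that $\psi:(0,1]\to[0,\infty)$ is *guaranteed* if every $P\in\mathcal P_d$ has a point $x$ with $LD^\beta(x,P)\ge\psi(\beta)$ for all $\beta$. One might hope to improve on Theorem 3.1 by choosing a point that compromises between levels. The next result rules this out.

**Theorem 3.2 (Characterization)** *For any $d\ge1$ and $\varepsilon>0$, there is a compactly supported $P\in\mathcal P_d$ with the following property: for every $x\in\mathbb R^d$, there is $q\in[0,1]$ such that*
$$LD^\beta(x,P)\le\psi_q(\beta)+\varepsilon/\beta\qquad\text{for all }\beta\in(0,1].\tag{3.2}$$
*Consequently, $\psi$ is guaranteed if and only if $\psi\le\psi_q$ for some $q\in[0,d/(d+1)]$.*

Sharp constants now follow by maximizing over the single parameter $q$.

**Corollary 3.1** *(i) For $0<\beta_0\le\beta_1\le1$,*
$$\inf_{P\in\mathcal P_d}\ \sup_x\ \min_{\beta\in[\beta_0,\beta_1]}LD^\beta(x,P)=\frac{\beta_0}{\beta_0+d\beta_1}.$$
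*(ii) For any probability measure $\omega$ on $(0,1]$,*
$$\inf_{P\in\mathcal P_d}\ \sup_x\int LD^\beta(x,P)\,d\omega(\beta)=\max_{q\in[0,1]}\int\psi_q\,d\omega.$$
*For uniform $\omega$, this value is $d^d/(d+1)^{d+1}$.*

Part (i) shows that $1/(d+1)$ is sharp at every level. It also calibrates the Kolmogorov–Smirnov symmetry statistic of PVB. Its population version over $[\beta_0,1]$, minimized over the center, has supremum $\frac12-\beta_0/(\beta_0+d)$ on $\mathcal P_d$. Part (ii) is the sharp centerpoint theorem for the halfspace version of the integrated local depth of Wang et al. (2025).

## 4 LOG-CONCAVE DISTRIBUTIONS

The extremal distributions in Theorem 3.2 spread over many orders of magnitude. We now ask whether the conflict between levels disappears in the class $\mathcal L_d$ of distributions with a log-concave density.

### 4.1 Dimension-free bounds

At a single level, Grünbaum's constant survives.

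**Theorem 4.1** *Fix $b\in(0,1]$. Every $P\in\mathcal L_d$ has a point $x$ with $LD^b(x,P)\ge1/e$. No larger constant is valid in all dimensions.*

The mean, however, need not be such a point. Let $Y$ be standard normal in $\mathbb R^n$, and let $E$ be an independent standard exponential variable. Put $S=\|Y\|^2/2+E$. The distribution $\Pi_n$ of $(Y,S)$ has the log-concave density
$$(2\pi)^{-n/2}e^{-s}\,\mathbb I\big[s\ge\|y\|^2/2\big].$$

**Theorem 4.2** *There is a sequence $\varepsilon_n\to0$ such that, for all $x=(a,h)\in\mathbb R^n\times\mathbb R$ and all $\beta\in(0,1]$,*
$$\beta LD^\beta(x,\Pi_n)\le\min\{(\beta-q)_+,\,q\}+\varepsilon_n,\qquad\text{where } q=\Pi_n[S\le h].$$
*As $n\to\infty$, the global depth of the mean of $\Pi_n$ tends to $1/2$, while its local depth tends to $0$ at every fixed level $\beta\le1/2$.*

Thus $\Pi_n$ is asymptotically at least as unfavorable as the worst univariate distribution in Theorem 3.2. The proof shows that all globally deep points have essentially the same neighborhoods, namely the lower tails of $S$. This is an affine-invariant relative of the hubness of Euclidean nearest neighbors (Radovanović et al., 2010).

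**Corollary 4.1** *For $0<\beta_0\le\beta_1\le1$,*
$$\frac{\beta_0}{\beta_0+(e-1)\beta_1}\ \le\ \inf_{d\ge1}\ \inf_{P\in\mathcal L_d}\ \sup_x\ \min_{\beta\in[\beta_0,\beta_1]}LD^\beta(x,P)\ \le\ \frac{\beta_0}{\beta_0+\beta_1}.$$

### 4.2 All levels at once

In a fixed dimension, log-concavity does exclude the behavior of Section 2.2. Define
$$\kappa_d=\inf_{P\in\mathcal L_d}\ \sup_x\ \inf_{\beta\in(0,1]}LD^\beta(x,P).$$

**Theorem 4.3** *(i) $\kappa_1=(3-\sqrt5)/2$, and the exponential distribution is extremal. (ii) There is an absolute constant $c>0$ such that, for all $d$,*
$$\frac1{(d+1)4^{d+1}}\le\kappa_d\le e^{-cd}.$$

## 5 ARTIFICIAL CENTERS

In their bimodal examples, PVB find a third local maximum between the two modes, which they explain by exact or approximate symmetry. Such centers are in fact forced for topological reasons, whatever the weights, positions and convex shapes of the clusters.

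**Theorem 5.1** *Let the support of $P\in\mathcal P_d$ be the union of $k\ge2$ nonempty, pairwise disjoint, compact convex sets. Then there is $\varepsilon>0$ such that, at every level $b\le\varepsilon$, each of these sets contains a local centerpoint, and a further local centerpoint lies at distance at least $\varepsilon$ from the support.*

For such distributions, local depth therefore never tends to zero uniformly on compact sets outside the support.

## 6 LOCAL REGRESSION DEPTH

Let $(X,Y)\sim P\in\mathcal P_p$, with $X\in\mathbb R^{p-1}$ and $Y\in\mathbb R$, and put $Z=(1,X')'$. For $\theta\in\mathbb R^p$, let $Q_\theta$ be the distribution of $W=(Y-\theta'Z)Z$. The population version of Definition 7.1 of PVB is
$$LRD^\beta(\theta,P)=LD^\beta(0,Q_\theta).$$

**Theorem 6.1** *Theorems 3.1 and 3.2 and Corollary 3.1 remain true when $d$, $x$ and $LD^\beta(x,P)$ are replaced by $p$, $\theta$ and $LRD^\beta(\theta,P)$.*

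At level $b=1$, the existence statement is the theorem of Amenta et al. (2000) and Mizera (2002) for absolutely continuous distributions.

## 7 FINAL COMMENTS

All our results concern halfspace depth and absolutely continuous distributions. We do not prove a local centerpoint theorem for empirical distributions, where ties make the neighborhoods discontinuous in $x$. We also leave open the exact constant in Corollary 4.1 when $\beta_0<\beta_1$, and the exact exponential rate of $\kappa_d$.

## A Appendix

We use two classical results.

- **(R)** Every $Q\in\mathcal P_d$ has a point of depth at least $1/(d+1)$ (Rado, 1946).
- **(G)** The mean of any $Q\in\mathcal L_d$ has depth at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).

Conditioning on a convex set $K$ preserves log-concavity. So, for $P\in\mathcal L_d$, (G) has the standard consequence that the mean of $P[\,\cdot\,|K]$ has $P$-depth at least $P[K]/e$.

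### A.1 Existence

**Proof of Lemma 3.1.** (i) Halfspace depth regions are closed and convex, and they inherit the symmetry of $P_x$. If $u'(y-x)\ge0$, the halfspace $\{z:u'z\ge u'y\}$ has $P_x$-probability $\frac12P[|u'(X-x)|\ge u'(y-x)]$. Otherwise its probability is at least $1/2$. This gives (3.1). Continuity holds because depth is 1-Lipschitz in total variation and translations act continuously on $\mathcal P_d$.

(ii) Since $P\le2P_x$, it suffices to show that $\{y:D(y,P_x)=\alpha\}$ is $P_x$-null. The boundary of the convex set $R=\{y:D(y,P_x)\ge\alpha\}$ is null. Let $y$ be an interior point of $R$ with depth $\alpha$. By compactness of the sphere, some halfspace $H=\{z:u'z\ge u'y\}$ has $P_x[H]=\alpha$. For small $\delta>0$, the halfspace $H+\delta u$ still meets $R$, so it also has probability $\alpha$. Hence a half-ball centered at $y$ is $P_x$-null, and $y$ is not a Lebesgue point at which the density of $P_x$ is positive. Such $y$ form a $P_x$-null set.

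(iii) Let $(x_n,P_n)\to(x,P)$. Put $g=D(\cdot,P_x)$ and $G(t)=P[g\ge t]$, and define $g_n$ and $G_n$ likewise. Then $g_n\to g$ uniformly. Since $G$ is continuous by (ii), $G_n\circ g_n\to G\circ g$ uniformly as well. The variable $G(g(X))$ is uniform on $(0,1)$, and $R_x^\beta=\{G\circ g\le\beta\}$ up to a $P$-null set. The same holds for each $P_n$. The indicators of $\{G_n\circ g_n\le\beta\}$ thus converge $P$-almost surely to that of $R_x^\beta$, which proves the claim.

(iv) By (ii), $\beta LD^\beta(x,P)=\inf_{H\ni x}P[H\cap R_x^\beta]$, where the sets $R_x^\beta$ are nested and have probability $\beta$. □

The next lemma uses the selection argument of Browder (1968).

**Lemma A.1** *Let $x\mapsto\mu_x\in\mathcal P_d$ be continuous on $\mathbb R^d$ in total variation, and assume that each $\mu_x$ has a point of depth at least $\gamma$. Then, for every $\alpha<\gamma$, there is a continuous $\sigma:\mathbb R^d\to\mathbb R^d$ with $D(\sigma(x),\mu_x)>\alpha$ for all $x$.*

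**Proof of Lemma A.1.** The open sets $U_y=\{x:D(y,\mu_x)>\alpha\}$ cover $\mathbb R^d$. Take a locally finite partition of unity $(\chi_i)$, with $\chi_i$ supported in some $U_{y_i}$, and set $\sigma=\sum_i\chi_iy_i$. The claim follows because each set $\{y:D(y,\mu_x)>\alpha\}$ is convex. □

**Proof of Theorem 3.1 and of the lower bound in Theorem 4.1.** Take $\mu_x=P_x^b$. Lemma A.1 applies with $\gamma=1/(d+1)$ by (R), and with $\gamma=1/e$ by (G) if $P\in\mathcal L_d$. Let $\alpha\in[\gamma/2,\gamma)$. Since $P\ge b\mu_x$, the map $\sigma$ takes its values in the compact convex set $\{y:D(y,P)\ge b\gamma/2\}$. By Brouwer's theorem it has a fixed point $x_\alpha$ there, and $LD^b(x_\alpha,P)>\alpha$. By Lemma 3.1(iii), any limit point $x$ of $x_\alpha$ as $\alpha\uparrow\gamma$ satisfies $LD^b(x,P)\ge\gamma$.

For any such $x$, Lemma 3.1(iv) gives
$$\beta LD^\beta(x,P)\ge\min\{\beta-(1-\gamma)b,\ \gamma b\}\qquad\text{for all }\beta.\tag{A.1}$$
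With $\gamma=1/(d+1)$, this is the stated profile bound. □

**Proof of Theorem 5.1.** Call the sets $K_1,\dots,K_k$, and let $K_i^\varepsilon$ be their closed $\varepsilon$-neighborhoods. We claim that, for small $\varepsilon$, the set $R_x^b$ misses $K_j$ whenever $b\le\varepsilon$, $x\in K_i^\varepsilon$ and $j\ne i$.

If not, there are $b_n\to0$, $x_n\to x\in K_i$ and $y_n\to y\in K_j$, with $j\ne i$ and $y_n\in R_{x_n}^{b_n}$. Since $x$ is in the support, (3.1) with $u=y-x$ gives $D(y,P_x)<\frac12=D(x,P_x)$. By joint continuity, a fixed ball $B$ centered at $x$ lies in $R_{x_n}^{b_n}$ for large $n$. Then $b_n\ge P[B]>0$, a contradiction.

Shrink $\varepsilon$ so that the $K_i^\varepsilon$ are disjoint. Fix $b\le\varepsilon$ and take $\sigma$ as in the previous proof. Points of positive depth lie in the convex hull of the support. Hence $\sigma$ maps $K_i^\varepsilon$ into $K_i$, and it maps $\mathbb R^d$ into an open ball $\Omega$ containing all the $K_i^\varepsilon$.

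By linear homotopy to a constant map, $\mathrm{id}-\sigma$ has Brouwer degree 1 on $\Omega$ and on the interior of each $K_i^\varepsilon$. Its degree on $\Omega\setminus\bigcup_iK_i^\varepsilon$ is therefore $1-k\ne0$. So $\sigma$ has a fixed point in this last set and one in each $K_i$. Let $\alpha\uparrow1/(d+1)$ to conclude. □

### A.2 The extremal distributions

Fix $N\ge2$ and put $C=\binom{d+1}2$. The following lemma serves for both location and regression.

**Lemma A.2** *Let $Q\in\mathcal P_d$ be the average of $N$ distributions carried by sets $E_1,\dots,E_N$. Let $x\in\mathbb R^d$ and $m\in\{0,\dots,N\}$ satisfy:*

*(a) $D(y,Q_x)\ge(N-m-1-C)/(2N)$ for $y\in E_i$, $i\le m$;*

*(b) $D(y,Q_x)\le(N-j+1)/(2N)$ for $y\in E_j$, $j\ge m+2$;*

*(c) some closed halfspace $H\ni x$ meets at most $C$ of the sets $E_1,\dots,E_m$;*

*(d) $D(x,Q)\le(m/d+2C)/N$.*

*Then $\beta LD^\beta(x,Q)\le\beta\psi_{m/N}(\beta)+(2C+2)/N$ for all $\beta$.*

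**Proof of Lemma A.2.** Suppose that $R_x^\beta$ meets some $E_j$ with $j\ge m+C+3$. By (a) and (b), it then contains $E_1,\dots,E_m$, so $Q[H\cap R_x^\beta]\le\beta-(m-C)/N$. Otherwise, $H\cap R_x^\beta$ meets at most $2C+2$ of the $N$ sets. In both cases,
$$\beta LD^\beta(x,Q)\le(\beta-m/N)_++(2C+2)/N.$$
Combine this with (d) and Lemma 3.1(iv). □

We now thicken the point set of Bukh et al. (2010). Let $T=16(d+1)^2$, $T_0=1$, and $T_k=T^{N^{k-1}}$ for $k=1,\dots,d$. Let $P\in\mathcal P_d$ give probability $1/N$ to each of the boxes
$$B_j=\prod_{k=1}^d\,[T_k^j,\,2T_k^j],\qquad j=1,\dots,N.$$

For $\mathbf c=(c_0,\dots,c_d)\ne0$, put
$$\ell_{\mathbf c}(y)=c_0+\sum_{k=1}^dc_ky_k,\qquad A_{\mathbf c}(j)=\max_{0\le k\le d}|c_k|T_k^j.$$
Call $j$ *regular* for $\mathbf c$ if one of the terms $|c_k|T_k^j$, the *dominant* one, is at least $4d$ times each of the others.

When $j$ increases by one, the ratio of a nonzero term to one of lower index is multiplied by at least $T>(4d)^2$. Each pair of terms can therefore make at most one $j$ irregular. So at most $C$ values of $j$ are irregular, and the dominant index is nondecreasing in $j$. Moreover,
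$$|\ell_{\mathbf c}|\le2(d+1)A_{\mathbf c}(j)\ \text{ on every }B_j,\qquad|\ell_{\mathbf c}|\ge\tfrac12A_{\mathbf c}(j)\ \text{ on regular }B_j.\tag{A.2}$$
On a regular box, $\ell_{\mathbf c}$ has the sign of the dominant coefficient.

**Proof of Theorem 3.2.** If $x\notin\prod_k[T_k,2T_k^N]$, then $D(x,P)=0$ and (3.2) is trivial. Otherwise, define $m_k\in\{1,\dots,N\}$ by $T_k^{m_k}\le x_k<T_k^{m_k+1}$, and let $m=m_l$ be the largest of these. We verify Lemma A.2 with $Q=P$ and $E_j=B_j$.

(a) Let $y\in B_i$ with $i\le m$, let $u\ne0$, and put $\mathbf c=(0,u)$. If $j\ge m+2$ is regular for $\mathbf c$ and $z\in B_j$, then
$$|u'(y-x)|+|u'x|\le2dA_{\mathbf c}(m+1)\le\frac{2d}TA_{\mathbf c}(j)\le|u'z|.$$
Hence $|u'(z-x)|\ge|u'(y-x)|$ on at least $N-m-1-C$ boxes. Apply (3.1).

(b) Let $y\in B_j$ with $j\ge m+2$. For $z\in B_i$ with $i<j$, we have $|z_l-x_l|\le2T_l^{j-1}<y_l-x_l$. Apply (3.1) with $u$ the $l$th coordinate vector.

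(c) The halfspace $\{y:y_l\ge x_l\}$ misses $B_1,\dots,B_{m-1}$.

(d) Put $m_0=0$. The differences $m_k-m_{k-1}$ sum to $m_d\le m$, so $m_k-m_{k-1}\le m/d$ for some $k$. If $k=1$, the halfspace $\{y:y_1\le x_1\}$ meets only $m_1$ boxes. If $k\ge2$, consider the halfspace
$$\{y:\ 2y_{k-1}/x_{k-1}\ge1+y_k/x_k\},$$
which contains $x$. Suppose it contains some $y\in B_j$. Then $x_{k-1}\le2y_{k-1}<T_{k-1}^{j+1}$, so $j\ge m_{k-1}$. Also,
$$T_k^{j-m_k-1}<y_k/x_k\le2y_{k-1}/x_{k-1}\le4T_{k-1}^{N-1}<T_k,$$
so $j\le m_k+1$. The halfspace thus meets at most $m/d+2$ boxes.

Lemma A.2 now gives (3.2) for $N\ge(2C+2)/\varepsilon$.

Let $\psi$ be guaranteed. Apply (3.2) with $\varepsilon\to0$ and extract a convergent subsequence of the corresponding values of $q$. This gives $\psi\le\psi_q$ for some $q\in[0,1]$. If $q>d/(d+1)$, then $\psi_q\le\psi_{d/(d+1)}$. The converse is Theorem 3.1. □

**Proof of Corollary 3.1.** By Theorems 3.1 and 3.2, each worst-case value is the maximum over $q$ of the same functional evaluated at $\psi_q$. For (ii), this uses $\int\min(1,\varepsilon/\beta)\,d\omega(\beta)\to0$ as $\varepsilon\to0$.

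In (i), the functional equals $\min\{(1-q/\beta_0)_+,\,q/(d\beta_1)\}$, which is largest at $q=d\beta_0\beta_1/(\beta_0+d\beta_1)$. In (ii), put $q=db/(d+1)$ and $b_*=(d/(d+1))^d$. Then
$$\int_0^1\psi_q(\beta)\,d\beta=\frac b{d+1}\Big(1+\log\frac{b_*}b\Big),$$
which is largest at $b=b_*$. □

### A.3 Regression

**Proof of Theorem 6.1.** Write $r=Y-\theta'Z$.

*Existence.* The distribution of $(X,r)$ is absolutely continuous and depends continuously on $\theta$ in total variation. The map $(x,r)\mapsto(r,rx)$ is a diffeomorphism on $\{r\ne0\}$, so the same is true of $Q_\theta$.

Apply Lemma A.1 to $\mu_\theta=(Q_\theta)_0^b$, with $\gamma=1/(p+1)$ and $\alpha\in[\gamma/2,\gamma)$. Since $\theta'W\ge0$ implies $|\theta'Z|\le|Y|$,
$$\mu_\theta[\{w:\theta'w\ge0\}]\le P[|\theta'Z|\le|Y|]/b.$$
This tends to zero as $\|\theta\|\to\infty$. Indeed, along any sequence with $\theta/\|\theta\|\to v$, we have $v'Z\ne0$ almost surely.

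Hence $\theta'\sigma(\theta)<0$ on a large sphere that does not depend on $\alpha$. By Brouwer's theorem, $\sigma$ has a zero $\theta_\alpha$ inside this sphere, and $LRD^b(\theta_\alpha,P)>\alpha$. Let $\alpha\uparrow\gamma$, and apply (A.1) to $Q_\theta$.

*Sharpness.* Take the distribution $P$ of Section A.2 with $d=p$, the response being the last coordinate. Fix $\theta$, so that $r=\ell_{\mathbf c}$ with $\mathbf c=(-\theta,1)$. The indices $j\in\{1,\dots,N\}$ with $T_p^j<A_{\mathbf c}(j)$ form an initial segment $\{1,\dots,m\}$, possibly empty. We verify Lemma A.2 for $Q=Q_\theta$ and $x=0$, with $E_j$ the image of $B_j$ under $(X,Y)\mapsto W$.

(a), (b) Each $j\ge m+2$ is regular for $\mathbf c$ with dominant index $p$, and $A_{\mathbf c}(j-1)=T_p^{j-1}$. By (A.2), every value of $|r|$ on $B_j$ is at least $4(p+1)$ times every value of $|r|$ on the earlier boxes. Since $r$ is the first coordinate of $W$, (3.1) gives (b).

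Now let $u\ne0$, and let $j\ge m+2$ be regular for $(u,0)$. By (A.2), every value of $|u'Z|$ on the earlier boxes is at most $4(p+1)$ times every value on $B_j$. Thus $|u'W|=|r||u'Z|$ is at least as large on $B_j$ as on the earlier boxes, and (3.1) gives (a).

(c) This is trivial if $m=0$. Otherwise $\theta\ne0$. If $i\le m$ is regular for $\mathbf c$, its dominant index is below $p$, so $r$ and $\theta'Z$ have opposite signs on $B_i$. Take $H=\{w:\theta'w\ge0\}$.

(d) Group the values of $j$ that are regular for $\mathbf c$ by their dominant index. This gives $p+1$ successive groups, possibly empty, and $r$ has constant sign on each. The first $p$ groups lie in $\{1,\dots,m\}$, so one of them has at most $m/p$ elements. Discard it, and call the remaining groups $I_0,\dots,I_{p-1}$, in order.

Choose half-integers $t_1\le\dots\le t_{p-1}$ such that $t_l$ separates $I_0,\dots,I_{l-1}$ from $I_l,\dots,I_{p-1}$. Define $u=(u_0,\dots,u_{p-1})$ by
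$$|u_0|=1,\qquad|u_l|T_l^{t_l}=|u_{l-1}|T_{l-1}^{t_l},$$
giving $u_l$ the sign opposite to that of $r$ on the boxes of $I_l$. For $j\in I_l$, the largest of the terms $|u_k|T_k^j$ has index $l$. So $u'W<0$ on $B_j$ whenever $j\in I_l$ is also regular for $(u,0)$. The halfspace $\{w:u'w\ge0\}$ therefore meets at most $m/p+2C$ of the sets $E_j$.

The characterization and the constants follow as in Section A.2. □

### A.4 Log-concave distributions

Let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function. Under $\Pi_n$, the variable $S$ has a gamma distribution with mean and variance $\mu=n/2+1$.

**Lemma A.3** *Let $P=\Pi_n$ and $x=(a,h)$.*

*(i) For $y\ne0$, we have $D((y,s),P_x)\le\bar\Phi\big(\|y\|-2|a'y|/\|y\|\big)$.*

*(ii) If $\max(\|y\|,\|y-2a\|)\le r$ and $|s-h|\le r^2/2+\mu-h$, then $D((y,s),P_x)\ge\bar\Phi(r)/(2e)$.*

**Proof of Lemma A.3.** (i) Put $v=y/\|y\|$. The halfspace $\{(z,t):v'z\ge\|y\|\}$ has $P_x$-probability $\frac12\bar\Phi(\|y\|)+\frac12\bar\Phi(\|y\|-2v'a)$.

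(ii) Put $\lambda=\varphi(r)/\bar\Phi(r)\ge r$. For a unit vector $v$, the mean of $(Y,S)$ given $v'Y\ge r$ is $(\lambda v,\mu+r\lambda/2)$. By (G), its $P$-depth is at least $\bar\Phi(r)/e$. So it lies in the region $R=\{D(\cdot,P_x)\ge\bar\Phi(r)/(2e)\}$. Being convex and symmetric about $x$, this region contains the two discs
$$\{\|z\|\le\lambda\}\times\{\mu+r\lambda/2\}\quad\text{and}\quad\{\|z-2a\|\le\lambda\}\times\{2h-\mu-r\lambda/2\}.$$
The assumptions place $(y,s)$ on a vertical segment joining these discs. □

**Proof of Theorem 4.2.** Suppose that, along a subsequence, some $x=x_n$ and $\beta=\beta_n$ make $\beta LD^\beta(x,\Pi_n)$ exceed $\min\{(\beta-q)_+,q\}$ by a fixed $\varepsilon>0$. Then $D(x,\Pi_n)\ge\varepsilon$. Hence $\bar\Phi(\|a\|)\ge\varepsilon$ and, by Chebyshev's inequality, $|h-\mu|\le\sqrt{\mu/\varepsilon}$.

Apply Lemma A.3 at the random point $(Y,S)$, with $r=\max(\|Y\|,\|Y-2a\|)$. Since $a'Y=O_P(1)$, both arguments of $\bar\Phi$ have square $\|Y\|^2+O_P(1)$. With probability tending to one, they are positive and the condition on $s$ in (ii) holds. As $-\log\bar\Phi(r)=r^2/2+O(\log r)$ for large $r$, we obtain
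$$V:=-\log D\big((Y,S),(\Pi_n)_x\big)=\|Y\|^2/2+O_P(\log n)=S+O_P(\log n).$$

Now $(S-\mu)/\sqrt\mu$ is asymptotically standard normal. So the probability of the symmetric difference of $\{V\le t\}$ and $\{S\le t\}$ tends to zero, uniformly in $t$. The set $R_x^\beta$ has the form $\{V\le t\}$. It therefore differs by probability $o(1)$ from the lower tail of $S$ that has probability $\beta$.

The halfspaces $\{s\ge h\}$ and $\{s\le h\}$ then bound $\beta LD^\beta(x,\Pi_n)$ by $(\beta-q)_++o(1)$ and by $q$, respectively. This is a contradiction.

At the mean $(0,\mu)$ we have $q\to1/2$, which gives the claim on its local depth. By rotation invariance, its global depth is the depth of the origin for the distribution of $(Y_1,(S-\mu)/\sqrt\mu)$. This distribution converges weakly to the standard bivariate normal one, hence uniformly over halfplanes. The global depth thus tends to $1/2$. □

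**Proof of sharpness in Theorem 4.1.** Let $Q$ be uniform on a simplex in $\mathbb R^m$. Every point has a barycentric coordinate at least $1/(m+1)$, so $\sup D(\cdot,Q)\le(m/(m+1))^m$.

Let $P=\mathcal N(0,I_n)\otimes Q$, and consider points $x=(a,w_0)$ whose global depth stays bounded away from zero as $n\to\infty$. By Lemma 3.1(iv), only such points matter, and they have $\|a\|=O(1)$.

Lemma A.3(i) holds at the points $(y,w)$, with the same proof. For $w$ interior to the simplex, let $B_w$ be the largest ball centered at $w$ inside it. Applying (G) to the sets $\{v'Y\ge\|y\|\}\times B_w$ and using convexity gives
$$D((y,w),P_x)\ge Q[B_w]\,\bar\Phi(\|y\|)/(2e).$$
As in the previous proof, $R_x^b$ therefore differs by probability $o(1)$ from an event $\{\|Y\|\le t\}$. This event is independent of the second factor, so $LD^b(x,P)\le D(w_0,Q)+o(1)$. Let $n\to\infty$, and then $m\to\infty$. □

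**Proof of Corollary 4.1.** For the lower bound, use (A.1) with $\gamma=1/e$ and $b=e\beta_0\beta_1/(\beta_0+(e-1)\beta_1)$. The upper bound follows from Theorem 4.2 and the maximization in Corollary 3.1(i) with $d=1$. □

**Proof of Theorem 4.3(i).** Let $t=(\sqrt5-1)/2$, so that $t^2=1-t=t/(1+t)=(3-\sqrt5)/2$. For $P\in\mathcal L_1$, let $F_x^-(h)$ and $F_x^+(h)$ be the probabilities of $[x-h,x]$ and $[x,x+h]$. Define the closed sets
$$A^\pm=\{x:\ F_x^\pm(h)\ge tF_x^\mp(h)\text{ for all }h>0\}.$$

Suppose that $x\notin A^+$, so that $F_x^+(h)<tF_x^-(h)$ for some $h$. The probability of $[z,z+h]$ is log-concave in $z$. The successive intervals of length $h$ to the right of $x$ therefore have geometrically bounded probabilities, and
$$F_x^+(\infty)<F_x^-(h)\,(t+t^2+\cdots)=F_x^-(h)/t.$$
It follows that $F_x^-(h')>tF_x^+(h')$ for all $h'\in[h,\infty]$. The symmetric statement holds if $x\notin A^-$.

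If $x$ belonged to neither set, each of the two violating radii would be strictly smaller than the other. Hence $A^+\cup A^-=\mathbb R$. Taking $h'=\infty$ shows that $A^+$ contains all points far to the left, and $A^-$ all points far to the right. By connectedness, there is a point in $A^+\cap A^-$. Its local depth is at least $t/(1+t)=t^2$ at every level.

For the standard exponential distribution, points $x\le0$ have depth zero. A point $x>0$ has global depth at most $1-e^{-x}$, and local depth $e^{-x}/(1+e^{-x})$ in the neighborhood $[0,2x]$. The first value is at most $t^2$ if $e^{-x}\ge t$, and the second is at most $t^2$ otherwise. □

**Proof of Theorem 4.3(ii).** *Lower bound.* Write $|\cdot|$ for volume. Let $f$ be the upper semicontinuous density of $P\in\mathcal L_d$, with maximum $M$, and put $K_u=\{f\ge Me^{-u/2}\}$. The function
$$u\mapsto M^2e^{-u}|K_u|\Big/\int f^2$$
is a probability density on $(0,\infty)$. By log-concavity, $|K_u|/u^d$ is nonincreasing. This density is therefore stochastically smaller than the gamma density with shape $d+1$, and its mean is at most $d+1$. So it takes some value at least $1/(2d+2)$. Thus there is $t>0$ such that $K=\{f\ge t\}$ satisfies
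$$t^2|K|\ge\frac1{2d+2}\int f^2.$$

We now use the averaging argument of Stein (1956). Since $\int_K|K\cap(2x-K)|\,dx=2^{-d}|K|^2$, there is $x$ such that $K^*=K\cap(2x-K)$ has volume at least $2^{-d}|K|$. Translate so that $x=0$.

Let $L$ be any convex set that is symmetric about $0$. For $k\in K^*$, log-concavity gives $tf(y)\le f(k)f(y)\le f((y+k)/2)^2$. Integrating over $y\in L$ and $k\in K^*$,
$$t|K^*|\,P[L]\le\int f(z/2)^2\,|L\cap(z-K^*)|\,dz\le2^d\,|L\cap K^*|\int f^2.$$
The last step holds because $z\mapsto|L\cap(z-K^*)|$ is even and log-concave, hence largest at $0$. For any closed halfspace $H\ni0$, the symmetry of $L\cap K^*$ now gives
$$P[L\cap H]\ge\frac t2\,|L\cap K^*|\ge\frac{P[L]}{(d+1)4^{d+1}}.$$
Take $L=R_0^\beta$.

*Upper bound.* Since $\kappa_d\le1/2$, it suffices to treat large $d$. Take $P=\Pi_n$ with $n=d-1$, let $x=(a,h)$, and put $\eta=1/500$. If $\|a\|>\eta\sqrt n$ or $|h-\mu|>\eta n$, the Chernoff bounds for the normal and gamma distributions give $D(x,P)\le e^{-c'n}$, with $c'>0$ absolute.

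Otherwise, put $r=\sqrt n/2$ and $R=\{D(\cdot,P_x)\ge\bar\Phi(r)/(2e)\}$. For large $n$ we have $\bar\Phi(r+1)<\bar\Phi(r)/(2e)$, so Lemma A.3(i) gives
$$R\subset\{(y,s):\ \|y\|\le r+1+2\eta\sqrt n\}.$$
By Lemma A.3(ii), $R$ contains the cylinder
$$\{\|y\|\le r-2\eta\sqrt n\}\times[h-n/10-1,\ h-n/10].$$
This cylinder lies in the support of $P$, because $s\ge n/8\ge\|y\|^2/2$ on it. At level $\beta=P[R]$, integrating the density over these two sets gives, for large $n$,
$$LD^\beta(x,P)\le\frac{P[R\cap\{s\ge h\}]}{P[R]}\le e^{-n/10}\left(\frac{r+1+2\eta\sqrt n}{r-2\eta\sqrt n}\right)^{n}\le e^{-n/20}.\qquad\square$$
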